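# Limited Memory Bundle Algorithm for Clarke's Multiplier Rule: Two Constraints at Nearly the Unconstrained Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke's multiplier rule asks for one multiplier vector whose Lagrangian is stationary. The known dimension-free methods for Lipschitz inequality constraints certify a weaker condition, which can hold far from any such point. We describe two randomized bundle algorithms that certify the Fritz John form of Clarke's rule with sampling radius $\delta$, residual $\varepsilon$, and complementarity gap $\eta$. They need a Lipschitz constant and a starting point with slack $\eta/2$, but no convexity or semismoothness. They evaluate only strictly feasible points and store a constant number of vectors. For $\eta$ proportional to $\delta$, the first handles $p$ constraints in $O(\delta^{-1}\varepsilon^{-4}\log(p+2))$ expected evaluations. The second, our main result, handles two constraints in $O(\delta^{-1}\varepsilon^{-3}\log^2(1/\varepsilon))$ expected evaluations, which is the unconstrained rate up to the logarithm. It translates a rigid pair of points and uses a parity argument to decide when the pair may collapse. Whether this rate is attainable with three or more constraints remains open.

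**Keywords:** Nonsmooth optimization, constrained optimization, bundle methods, limited memory methods, Lagrange multipliers, Goldstein subdifferential, evaluation complexity.

## 1 Introduction

In this paper, we bound the work needed to compute Lagrange multipliers for the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,p, \tag{1}$$

where $f,g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ are Lipschitz continuous with a known constant $M$. Since $n$ may be very large, we want the number of evaluations to be independent of $n$ and the storage to be linear in $n$.

Karmitsa, Mäkelä, and Ali [12] proposed a feasible limited memory bundle method for (1). It holds the multipliers fixed during null steps, aggregates subgradients of the Lagrangian, and stops when the aggregate and the complementarity gap are small. Their analysis needs a semismoothness assumption and gives no rate. It yields Karush–Kuhn–Tucker (KKT) points only under the additional hypothesis that the gap tends to zero.

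Without constraints, rates are now well understood. Zhang et al. [17] showed that $O(\delta^{-1}\varepsilon^{-3})$ evaluations suffice to find subgradients in a ball of radius $\delta$ with a convex combination of norm at most $\varepsilon$; see also [4, 5] and Goldstein's original method [6]. Randomization is necessary [11], and Kornowski [14] proved a matching lower bound for zero-respecting methods. The rate has been extended to known convex feasible sets [1]. Feasible methods for smooth nonconvex constraints are analyzed in [8].

The closest result is due to Grimmer and Jia [7], who obtain the unconstrained rate for (1). They apply an unconstrained routine to $\max\{f-f(x_k),g_1,\dots,g_p\}$, so each function is sampled at its own points. The resulting certificate concerns a *sum of subdifferentials*. The stopping test of [12], like Clarke's multiplier rule [3], concerns the *subdifferential of the sum*. Example 2.3 shows that the first condition may hold exactly where the second fails by a fixed amount, and that merging two constraints into their maximum does not help.

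The stronger certificate is harder to obtain because of a conflict. The multipliers must stay fixed while subgradients are collected, but they must respond to the constraint values to keep the iterates feasible. We resolve this conflict in two ways. In the following summary, the gap tolerance is $\eta=M\delta$ and the starting point has slack at least $\eta/2$.

* For any $p$, we shorten the steps by a factor of order $\varepsilon$. This gives $O(\delta^{-1}\varepsilon^{-4}\log(p+2))$ expected evaluations (Theorem 4.3).
* For $p\le2$, we keep steps of length proportional to $\delta$. This gives $O(\delta^{-1}\varepsilon^{-3}\log^2(1/\varepsilon))$ expected evaluations (Theorem 4.8).

We know of no earlier dimension-free bound for this certificate. The first result combines known tools. The second needs a new device, since a long step that preserves two constraints requires solving a two-dimensional fixed point problem for the multipliers. We instead move a *pair* of points and average their function values. Reweighting the pair absorbs one dimension of the problem, and bisection handles the other. When reweighting fails, a parity argument supplies a single point that is nearly as good as the pair.

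Section 2 recalls the optimality conditions. Section 3 describes the algorithms and Section 4 analyzes them. Section 5 compares the bounds with known ones, and Section 6 concludes.

## 2 Background and Optimality Conditions

We write $S$ for the feasible set, $\|\cdot\|$ for the Euclidean norm, and $\partial$ for the Clarke subdifferential with respect to $x$. The Goldstein subdifferential of a function $\psi$ is
$$\partial_\delta\psi(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial\psi(y).$$
Vectors in $\mathbb R^{p+1}$ are indexed by $0,\dots,p$, and $\Lambda$ is the unit simplex in that space. The Lagrangian is
$$L(x,\lambda)=\lambda_0f(x)+\sum_{i=1}^p\lambda_ig_i(x),\qquad\lambda\in\Lambda .$$

**THEOREM 2.1** (Clarke [3, Theorem 6.1.1]). *If $x$ is a local minimum of (1), then some $\lambda\in\Lambda$ satisfies $0\in\partial L(x,\lambda)$ and $\lambda_ig_i(x)=0$ for $i=1,\dots,p$.*

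The Cottle constraint qualification at $x$ is $0\notin\operatorname{conv}\bigcup\{\partial g_i(x)\mid g_i(x)=0\}$. It forces $\lambda_0>0$, and then $x$ is a KKT point with multipliers $\lambda_i/\lambda_0$.

**DEFINITION 2.2.** A point $x$ is *$(\delta,\varepsilon,\eta)$-stationary* with multiplier $\lambda\in\Lambda$ if $g_i(x)<0$ for all $i$ and
$$\operatorname{dist}\big(0,\partial_\delta L(x,\lambda)\big)\le\varepsilon,\qquad-\sum_{i=1}^p\lambda_ig_i(x)\le\eta .$$

The condition in [7] uses the larger set $\lambda_0\partial_\delta f(x)+\sum_i\lambda_i\partial_\delta g_i(x)$.

**EXAMPLE 2.3.** On $\mathbb R^3$, let
$$f(x)=x_3+\tfrac12x_1,\qquad g_{1,2}(x)=\pm(x_2-|x_1|)-x_3 .$$
The direction $(-1,1,0)$ is a feasible descent direction at the origin. Nevertheless,
$$0\in\partial f(0)+\tfrac12\partial g_1(0)+\tfrac12\partial g_2(0)\quad\text{and}\quad0\in\partial(f+\max\{g_1,g_2\})(0).$$
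In contrast, every element of every $\partial_\delta L(x,\lambda)$ has the form
$$\big(\tfrac12\lambda_0-(\lambda_1-\lambda_2)s,\ \lambda_1-\lambda_2,\ 2\lambda_0-1\big),\qquad|s|\le1 .$$
If its norm is at most $\varepsilon$, then $(1-\varepsilon)/4-\varepsilon\le\varepsilon$. Thus no point satisfies Definition 2.2 with $\varepsilon<1/9$.

**Assumptions.** Throughout, $p\ge1$, $\delta,\eta>0$, and $0<\varepsilon\le M$. We are given a point $x^0$ with $g_i(x^0)\le-\eta/2$ for all $i$, and $\Delta=f(x^0)-\inf_Sf$ is finite. Any strictly feasible point qualifies when $\eta$ is small enough.

One *evaluation* at $(y,\lambda)$ returns all function values at $y$ and a measurable selection $\xi(y,\lambda)\in\partial L(y,\lambda)$. As in [5], we require that, for each $\lambda$, this selection equals the gradient for almost every $y$. We work in exact real arithmetic and count evaluations. All constants hidden in $O(\cdot)$ are absolute from here on.

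## 3 Method

### 3.1 Common components

**Stages and merit function.** Set $\kappa=\eta/10$ and $\tau=\kappa/\ln(p+2)$. As in methods based on an improvement function [13], we work in stages. A stage starts at a point $x$ with $g_i(x)\le-5\kappa$ for all $i$ and uses
$$F(y)=\big(f(y)-f(x),\ g_1(y)+5\kappa,\dots,\ g_p(y)+5\kappa\big). \tag{2}$$
Its goal is a point at which every component of $F$ is at most $-\kappa$. Progress is measured by the smoothed maximum (see [15])
$$\Psi(v)=\tau\ln\sum_{i=0}^pe^{v_i/\tau},\qquad\pi(v)=\nabla\Psi(v)\in\Lambda .$$

The function $\Psi$ is convex and 1-Lipschitz in the maximum norm. Its Hessian form $u^T\nabla^2\Psi(v)u$ is $1/\tau$ times the variance of $u$ under the positive weights $\pi(v)$. We use the standard estimates
$$\max_iv_i\le\Psi(v)\le\pi(v)^Tv+\kappa,\qquad\|\pi(v)-\pi(w)\|_1\le\|v-w\|_\infty/\tau, \tag{3}$$
$$Q_w(v)\le\Psi(v)\le Q_w(v)+\frac{\operatorname{osc}(v-w)^2}{8\tau}, \tag{4}$$
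where $Q_w(v)=\Psi(w)+\pi(w)^T(v-w)$ and $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$. The upper bound in (4) is Hoeffding's lemma [10].

**Aggregation.** Each algorithm has a fixed step length $t$. An *aggregate* belongs to one multiplier $\lambda$. It consists of a sum $\hat\xi$ of subgradients and their number $k$, both initially zero. Its search direction is
$$d=-\nabla\varphi(\hat\xi),\qquad\varphi(u)=\sqrt{\|u\|^2+K^2},\qquad K=2M^2/\varepsilon ,$$
so that $\|d\|\le1$. For $0\le\rho\le t$, the *descent test at $(y,\rho)$* is
$$L(y+\rho d,\lambda)-L(y,\lambda)\le-\frac{\varepsilon\rho}2+\frac{\varepsilon t}{32}. \tag{5}$$
The aggregate is updated by a perceptron rule [16], with random sampling along a segment as in [5, 17].

**ALGORITHM 3.1.** (Null step at $(y,\rho)$.)

*Step 1:* (Sampling.) Draw $\vartheta$ uniformly from $[0,1]$ and $\zeta$ uniformly from the ball of radius $\nu=\varepsilon t/(128M)$ about $0$. Compute $\xi=\xi(y+\vartheta\rho d+\zeta,\lambda)$ and the *excess* $e=\max\{0,\ \xi^Td+\varepsilon/2\}$.

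*Step 2:* (Aggregation and stopping criterion.) If $e>0$, add $\xi$ to $\hat\xi$ and increase $k$ by one. If then $\|\hat\xi\|\le\varepsilon k$, stop the whole method and return its current point $a$ together with $\lambda$.

### 3.2 Any number of constraints

**ALGORITHM 3.2.** (Short step method.)

*Data:* Set $t=\min\{\delta/2,\ \varepsilon\tau/(2M^2)\}$ and $a=x^0$.

*Step 1:* (Stage initialization.) Set $x=a$ and define $F$ by (2).

*Step 2:* (Multipliers.) Set $V=\Psi(F(a))$. If $V\le-2\kappa$, go to Step 1. Otherwise start a new aggregate for $\lambda=\pi(F(a))$.

*Step 3:* (Null and serious steps.) Take null steps at $(a,t)$ until (5) holds at $(a,t)$. Replace $a$ by $a+td$ and go to Step 2.

### 3.3 Two constraints

Now let $p=2$; a single constraint may be listed twice. We use the parameters
$$t=\min\Big\{\frac\delta7,\frac\kappa{80M}\Big\},\quad D=Mt,\quad N=\Big\lceil200\sqrt{\frac M\varepsilon}\Big\rceil,\quad\sigma=\frac{\varepsilon t}{128},\quad h=\frac D{17}\sqrt{\frac\varepsilon M}.$$
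They satisfy
$$D\le\tau,\qquad3\Big(\frac{2D}N+\sigma\Big)\le h,\qquad\frac{25h^2}{4\tau}\le\frac{\varepsilon t}{32},\qquad5h<D. \tag{6}$$
We identify $\mathbb R^3$ modulo constant vectors with $\mathbb C$ through $Pv=(v_1-v_0)+\mathrm i(v_2-v_0)$. Then
$$|Pv|\le3\|v\|_\infty,\qquad\operatorname{osc}(v)\le\sqrt2\,|Pv|. \tag{7}$$

**The sweep.** The basic procedure receives two points $a,b\in\mathbb R^n$, two shifts $u_a,u_b\in\mathbb R^3$, and a weight $\theta\in(0,1)$. Put
$$A(z)=F(a+z)+u_a,\quad B(z)=F(b+z)+u_b,\quad q=B(0)-A(0),\quad w^0=A(0)+\theta q .$$
The data must satisfy
$$q\ne0,\qquad\|q\|_\infty\le10D,\qquad\pi(w^0)^Tq=0. \tag{8}$$
The sweep searches for a common translation $z$ of both points. It uses only multipliers that give $A(0)$ and $B(0)$ the same value, and these form a curve.

To parametrize the curve, write $\pi^0=\pi(w^0)$. By (8), $q$ has entries of both signs. We may therefore name the three indices $j,k,l$ so that $q_j\ne0$ and $q_jq_k,\ q_jq_l\le0$. Then $\gamma=-\pi^0_kq_k/(\pi^0_jq_j)$ lies in $[0,1]$. With coordinate vectors $\mathbf e_j,\mathbf e_k$, define
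$$w(s)=w^0+s\,\mathbf e_k+\tau\ln\big(1-\gamma+\gamma e^{s/\tau}\big)\,\mathbf e_j .$$
Direct calculation gives $w(0)=w^0$ and
$$\pi(w(s))^Tq=0,\qquad\|w(s)-w(s')\|_\infty\le|s-s'|,\qquad\operatorname{osc}(w(s)-w^0)\ge|s|. \tag{9}$$

**Colors.** A *node* $(z,s)$ has the two *residuals*
$$\alpha=P(A(z)-w(s)),\qquad\beta=P(B(z)-w(s)).$$
Let $Z=\bar\alpha\beta$. We call the node

* *white* if $\operatorname{Re}Z>0$;
* *positive* if $\operatorname{Re}Z\le0$ and $\operatorname{Im}Z\ge0$;
* *negative* if $\operatorname{Re}Z\le0$ and $\operatorname{Im}Z<0$.

An edge joining a positive and a negative node is a *sign edge*. Lemma 4.5 shows that $\operatorname{Im}Z$ is strictly monotone in $s$ at $z=0$. We replace $s$ by $-s$ if necessary so that it increases, which preserves (9). Finally, let $\bar s$ be a multiple of $\sigma$ in $[67D,68D]$.

**Rays.** To *compute the ray at $s$*, start a new aggregate for $\lambda=\pi(w(s))$ and repeat the following round.

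1. With probability $1/N$, check (5) at $(c,jt/N)$ for both $c\in\{a,b\}$ and all $j=0,\dots,N$. If every test holds, return $d_s=d$.
2. Choose $c\in\{a,b\}$ uniformly and take a null step at $(c,t)$.

The ray is the path of nodes $(jt\,d_s/N,\ s)$, $j=0,\dots,N$. Its *parity* is the number of its sign edges, increased by one if $s\ge0$, modulo 2.

**ALGORITHM 3.3.** (Sweep.) The output is a triple $(z,\theta',w)$, labeled *serious* or *collapse*.

*Step 1:* (Immediate collapse.) If a residual at $(0,0)$ has modulus at most $4h$, return a collapse with $z=0$ and $w=w^0$. Take $\theta'=0$ if this residual is $\alpha$, and $\theta'=1$ otherwise.

*Step 2:* (Bisection.) Compute the rays at $\pm\bar s$. Bisect over the multiples of $\sigma$ to find rays of different parity at $s^-$ and $s^+=s^-+\sigma$. Join them into one path $(z_i,s_i)$, $i=0,\dots,2N+1$, which runs down the ray at $s^-$ and then up the ray at $s^+$. Set $w=w(s^+)$ and start a new aggregate for $\lambda=\pi(w)$.

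*Step 3:* (Grid search.) Set $\bar d=d$ and consider the rectangular grid of nodes
$$(z_i+jt\,\bar d/N,\ s_i),\qquad0\le i\le2N+1,\quad0\le j\le N .$$
If one of the sides $i=0$, $i=2N+1$, $j=N$ contains a sign edge, select an endpoint $(i,j)$ of it and use the label *serious*. Otherwise find a grid cell whose corners have all three colors, select a corner $(i,j)$, and use the label *collapse*. Set $\rho=jt/N$.

*Step 4:* (Null steps.) If (5) holds at both $(a+z_i,\rho)$ and $(b+z_i,\rho)$, go to Step 5. Otherwise take a null step at one of these where it fails. Go to Step 3 if $\|d-\bar d\|>1/N$, and repeat Step 4 if not.

*Step 5:* (Output.) Set $z=z_i+\rho d$. Let $\theta'$ minimize $|P((1-\theta')A(z)+\theta'B(z)-w)|$, over $[0,1]$ for the label serious and over $\{0,1\}$ for the label collapse.

**Splitting a point.** Sweeps also turn a single point $a$ into a pair. Let $v=F(a)$ and, for $|r|\le5D$, put
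$$\omega_r=\big(1+e^{-(v_1-v_0+r)/\tau}\big)^{-1},\qquad q^r=(-\omega_r,\ 1-\omega_r,\ 0).$$
The *trial at $r$* is the sweep with
$$b=a,\qquad u_a=(r-5D)q^r,\qquad u_b=(r+5D)q^r,\qquad\theta=\tfrac12 .$$
From its output we keep $z$ and $r'=r+(2\theta'-1)5D$.

We have $r'\le0$ at $r=-5D$ and $r'\ge0$ at $r=5D$. Bisection therefore finds trials at $r_-<r_+$ with $r'_-\le0\le r'_+$ and $r_+-r_-\le\varepsilon t/32$. The *split* of $a$ is the pair $(a+z_-,\ a+z_+)$ given by these two trials.

**ALGORITHM 3.4.** (Rigid pair method.)

*Data:* Set $a=x^0$.

*Step 1:* (Stage initialization.) Set $x=b=a$ and define $F$ by (2).

*Step 2:* (Value of the pair.) Set $V=\min_{0\le\theta\le1}\Psi\big((1-\theta)F(a)+\theta F(b)\big)$. If $V\le-2\kappa$, go to Step 1.

*Step 3:* (Split.) If the minimum is attained at an endpoint, let $a$ be the corresponding point, replace $(a,b)$ by the split of $a$, and go to Step 2.

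*Step 4:* (Translation or collapse.) Otherwise run the sweep with $u_a=u_b=0$ and the minimizing $\theta$. If its output is serious, replace $(a,b)$ by $(a+z,b+z)$. If it is a collapse, replace both points by $(1-\theta')a+\theta'b+z$. Go to Step 2.

The distance between $a$ and $b$ does not change between a split and the next collapse. This is why both points stay feasible, although $V$ controls only an average of their values.

## 4 Convergence Analysis

We first bound the number of null steps and analyze the short step method. We then study the sweep and prove the main theorem. Finally, we pass to KKT points.

Call a null step *productive* if its expected excess, conditional on the past, is greater than $\varepsilon/128$. In a ray computation, this expectation includes the random choice of $c$.

**LEMMA 4.1.** *(i) For any one aggregate, the expected number of productive null steps is at most $512M^2/\varepsilon^2$. Before the method stops, the successive directions $d$ travel a total distance of at most $4M/\varepsilon$.*

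*(ii) If a null step at $(y,\rho)$ has expected excess at most $\varepsilon/64$, then (5) holds at $(y,\rho')$ for all $\rho'\in[0,\rho]$.*

PROOF. (i) We have $0\preceq\nabla^2\varphi\preceq I/K$ and $\|\xi\|\le M$. An update with excess $e>0$ therefore gives
$$\varphi(\hat\xi+\xi)\le\varphi(\hat\xi)-\xi^Td+\frac{M^2}{2K}=\varphi(\hat\xi)+\frac{3\varepsilon}4-e .$$
Until the method stops, $\varphi(\hat\xi)\ge\|\hat\xi\|\ge\varepsilon k$. Since $\varphi(0)=K$, summing gives $\varepsilon k/4+\sum e\le K$.

Hence $k\le4K/\varepsilon$. Each update moves $d$ by at most $M/K$, which proves the distance bound. Including a final update, the total excess is at most $K+M+\varepsilon/2\le2K$. Taking expectations bounds the number of productive steps by $256K/\varepsilon$.

(ii) Let $L_\nu(y)=\mathbb E\,L(y+\zeta,\lambda)$. This function is continuously differentiable, $\nabla L_\nu(y)=\mathbb E\,\xi(y+\zeta,\lambda)$, and $|L_\nu-L(\cdot,\lambda)|\le M\nu$. Thus
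$$L_\nu(y+\rho'd)-L_\nu(y)+\frac{\varepsilon\rho'}2=\int_0^{\rho'}\Big(\nabla L_\nu(y+ud)^Td+\frac\varepsilon2\Big)du\le\rho\,\mathbb Ee\le\frac{\varepsilon t}{64}.$$
Adding $2M\nu=\varepsilon t/64$ gives (5). □

**LEMMA 4.2.** *Suppose that $\Psi(F(a))>-2\kappa$, $F_0(a)\le5\kappa$, and $\|w-F(a)\|_\infty\le\kappa$. Then $\lambda=\pi(w)$ satisfies $-\sum_{i\ge1}\lambda_ig_i(a)\le\eta$.*

PROOF. By (3),
$$\lambda^TF(a)\ge\lambda^Tw-\kappa\ge\Psi(w)-2\kappa\ge\Psi(F(a))-3\kappa>-5\kappa .$$
Therefore
$$-\sum_{i\ge1}\lambda_ig_i(a)=\sum_{i\ge1}\lambda_i(5\kappa-F_i(a))\le5\kappa-\lambda^TF(a)\le10\kappa .\qquad\square$$

**THEOREM 4.3.** *Under the assumptions of Section 2, Algorithm 3.2 almost surely returns a $(\delta,\varepsilon,\eta)$-stationary point and its multiplier. It evaluates only strictly feasible points and stores $O(n+p)$ numbers. The expected number of evaluations is*
$$O\left(\frac{(\Delta+\eta)M^2}{\varepsilon^3}\Big(\frac1\delta+\frac{M^2\ln(p+2)}{\eta\,\varepsilon}\Big)\right).$$

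PROOF. A stage starts with $F(a)\le0$, so $V\le\kappa$. By (4) and (5), a serious step changes $V$ by at most
$$-\frac{15\varepsilon t}{32}+\frac{M^2t^2}{2\tau}\le-\frac{\varepsilon t}8 .$$
A stage therefore has $O(\kappa/(\varepsilon t))$ serious steps. At its end all $F_i(a)\le-2\kappa$, so the next stage can start and $f$ has decreased by at least $\kappa$. There are at most $1+\Delta/\kappa$ stages.

Every null step is productive by Lemma 4.1(ii). Each execution of Step 3 thus needs $O(M^2/\varepsilon^2)$ expected evaluations, which gives the bound.

Every evaluated point lies within $2t\le\delta$ of $a$. There $F_i\le V+2Mt\le2\kappa$, and hence $g_i\le-3\kappa$. At termination, $\hat\xi/k$ belongs to $\partial_\delta L(a,\lambda)$ and has norm at most $\varepsilon$. Lemma 4.2 bounds the gap. □

In Lemmas 4.4–4.7 we have $p=2$. Two nodes are *close* if their corresponding residuals differ by at most $h$. By (6), (7), and (9), any two corners of a grid cell are close.

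**LEMMA 4.4.** *Consider mutually close nodes that include a positive and a negative one. Let $\alpha,\beta$ be the residuals of any of them. Then $\operatorname{dist}(0,[\alpha,\beta])\le4h$. If a white node is also included, then $\min\{|\alpha|,|\beta|\}\le4h$.*

PROOF. Both claims are trivial unless $|\alpha|,|\beta|>4h$, so assume this. Let $U$ be the convex set of all $(\alpha',\beta')$ with $|\alpha'-\alpha|\le h$ and $|\beta'-\beta|\le h$. On $U$, the product $Z'=\bar\alpha'\beta'$ is nonzero, and
$$\text{the angle between }Z'\text{ and }\bar\alpha\beta\text{ is at most }2\arcsin\tfrac14<45^\circ . \tag{10}$$
All values of $Z'$ thus lie in a sector of opening less than $90^\circ$. This sector meets both closed left quadrants, so it contains the negative real axis and lies in the open left half plane. In particular, no node is white.

Moreover, $Z'$ is real and negative somewhere on the segment in $U$ between the positive and the negative node. At that point $0\in[\alpha',\beta']$, so $\operatorname{dist}(0,[\alpha,\beta])\le h$. □

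**LEMMA 4.5.** *At $z=0$, the function $s\mapsto\operatorname{Im}Z$ is strictly monotone and vanishes at $s=0$. Steps 2 and 3 of the sweep can always be carried out. Each execution of Step 3 needs $O(N)$ evaluations and $O(n)$ storage.*

PROOF. *Monotonicity.* Put $Y(s)=P(w(s)-w^0)$. At $z=0$ we have $\alpha=-\theta Pq-Y(s)$ and $\beta=\alpha+Pq$. Viewing complex numbers as plane vectors, we get $\operatorname{Im}Z=-\det(Y(s),Pq)$.

By (8), $q$ is not constant, so $Pq\ne0$. The derivative $w'(s)$ is not constant either, since its entries with indices $k$ and $l$ are $\pm1$ and $0$. If the derivative of $\operatorname{Im}Z$ vanished, then $w'(s)$ would equal $cq$ plus a constant vector, with $c\neq0$. Differentiating $\pi(w(s))^Tq=0$ would give $c\,q^T\nabla^2\Psi(w(s))q=0$. This is impossible, because a nonconstant vector has positive variance.

*Step 2.* At a node $(z,\pm\bar s)$ with $\|z\|\le t$, both residuals lie within $3(10D+D)=33D$ of $-Y(\pm\bar s)$. By (7) and (9), $|Y(\pm\bar s)|\ge67D/\sqrt2>33\sqrt2D$. Each residual therefore makes an angle of less than $45^\circ$ with $-Y(\pm\bar s)$, and the node is white. The rays at $-\bar s$ and $\bar s$ have parities 0 and 1, so bisection applies.

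*The joined path has an odd number of sign edges.* At $z=0$, no node with $s\ge0$ is negative and no node with $s<0$ is positive. The middle edge, from $(0,s^-)$ to $(0,s^+)$, can thus be a sign edge only if $s^+=0$.

In that case it is one. Indeed, Step 1 did not return, so both residuals at $(0,0)$ exceed $4h$ in modulus, and $Z$ is real and negative there. That node is positive. By (10), the close node $(0,-\sigma)$ is not white, and so it is negative.

The number of sign edges of the joined path is therefore congruent to the sum of the two parities, which is odd.

*Step 3.* The side $j=0$ of the grid is the joined path. Scan the other three sides. If they contain no sign edge, then the boundary of the grid has an odd number of sign edges. Cut the rectangle in half across its longer dimension. Since the cut is counted twice, one half again has an odd number on its boundary.

Repeating this familiar search (compare [2, 9]) ends at a single cell with an odd number of sign edges. Such a cell has all three colors, because a cycle with only two colors changes color an even number of times. The perimeters decrease geometrically, so $O(N)$ nodes are evaluated. Their colors need not be stored. □

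**LEMMA 4.6.** *Under (8), a sweep uses $O\big((M/\varepsilon)^2\ln(2M/\varepsilon)\big)$ expected evaluations. If it does not stop the method, its output and the vector $v'=(1-\theta')A(z)+\theta'B(z)$ satisfy*
$$\|z\|\le2t,\qquad\pi(w)^Tq=0,\qquad|P(v'-w)|\le5h,$$
$$\Psi(v')\le\begin{cases}\Psi(w^0)-3\varepsilon t/8&\text{if the output is serious},\\ \Psi(w^0)+\varepsilon t/8&\text{if it is a collapse}.\end{cases}$$

PROOF. *Output.* By (9) and (4),
$$Q_w(A(0))=Q_w(B(0))=Q_w(w^0)\le\Psi(w^0). \tag{11}$$
By (4), (6), and (7),
$$|P(v'-w)|\le5h\quad\text{implies}\quad\Psi(v')\le Q_w(v')+\varepsilon t/32. \tag{12}$$
These two facts settle a return from Step 1.

Consider a return from Step 5. Lemma 4.4 applies to the selected node. Replacing $\bar d$ by $d$ and $s_i$ by $s^+$ changes its residuals by at most $3(D/N+\sigma)\le h$. Hence $|P(v'-w)|\le5h$ under either label.

Write $z_i=\rho'd_{s_i}$ with $0\le\rho'\le t$, and let $c\in\{a,b\}$. The ray passed (5) with the multiplier $\pi(w(s_i))$. By (3) and (9), replacing this multiplier by $\lambda$ changes the left side of that test by at most $\sigma D/\tau\le\varepsilon t/32$. Adding the test passed in Step 4 gives
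$$L(c+z,\lambda)-L(c,\lambda)\le-\frac{\varepsilon(\rho+\rho')}2+\frac{3\varepsilon t}{32}.$$
Together with (11) and (12), this yields
$$\Psi(v')\le\Psi(w^0)-\frac{\varepsilon(\rho+\rho')}2+\frac{\varepsilon t}8 .$$
This proves the collapse bound. For a serious output, the selected node lies on a side where $\rho=t$ or $\rho'=t$, which proves the other bound.

*Cost.* A round of a ray computation costs $O(1)$ expected evaluations. Suppose that its null step would not be productive. Then the expected excess is at most $\varepsilon/64$ at each of $(a,t)$ and $(b,t)$. All tests hold by Lemma 4.1(ii), so this round returns with probability $1/N$. By Lemma 4.1(i), a ray costs $O(M^2/\varepsilon^2+N)=O(M^2/\varepsilon^2)$ in expectation. Since $\bar s/\sigma=O(M/\varepsilon)$, Step 2 computes $O(\ln(2M/\varepsilon))$ rays.

All null steps in Step 4 are productive and belong to one aggregate, so they cost $O(M^2/\varepsilon^2)$ in expectation. The distance bound in Lemma 4.1(i) shows that Step 3 is executed at most $1+4NM/\varepsilon$ times. Its total cost is $O(N^2M/\varepsilon)=O(M^2/\varepsilon^2)$. □

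**LEMMA 4.7.** *A split of $a$ uses $O(\ln(2M/\varepsilon))$ sweeps. If it does not stop the method, its two points are at distance at most $4t$, and some $\theta\in[0,1]$ satisfies*
$$\Psi\big((1-\theta)F(a+z_-)+\theta F(a+z_+)\big)\le\Psi(F(a))-\varepsilon t/4 .$$

PROOF. For any $w\in\mathbb R^3$, the equation $\pi(w)^Tq^r=0$ says that $\pi_1/(\pi_0+\pi_1)=\omega_r$. Equivalently,
$$w_1-w_0=v_1-v_0+r. \tag{13}$$
The trial at $r$ has $q=10Dq^r$ and $w^0=v+rq^r$. Since $q^r_1-q^r_0=1$, the vector $w^0$ satisfies (13), and (8) holds. Also, $\Psi(w^0)=Q_{w^0}(v)\le\Psi(v)$.

In Lemma 4.6 we have $v'=F(a+z)+r'q^r$. By (13),
$$\operatorname{Re}P(v'-w)=(r'-r)+\operatorname{Re}P\big(F(a+z)-F(a)\big).$$
The last term has modulus at most $4D$. A collapse has $|r'-r|=5D$, which would give $|P(v'-w)|\ge D>5h$. Every trial is therefore serious, and
$$\Psi\big(F(a+z)+r'q^r\big)\le\Psi(v)-3\varepsilon t/8. \tag{14}$$

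Choose $\theta\in[0,1]$ with $(1-\theta)r'_-+\theta r'_+=0$. The map $r\mapsto\omega_r$ is $1/(4\tau)$-Lipschitz and $|r'_+|\le10D$, so
$$\big\|(1-\theta)r'_-q^{r_-}+\theta r'_+q^{r_+}\big\|_\infty=\theta|r'_+|\,\|q^{r_+}-q^{r_-}\|_\infty\le\frac{10D}{4\tau}\cdot\frac{\varepsilon t}{32}\le\frac{\varepsilon t}8 .$$
Now average (14) for the two trials and use the convexity and Lipschitz continuity of $\Psi$. The distance bound follows from $\|z_\pm\|\le2t$. The bisection shortens its interval by a factor $O(M/\varepsilon)$, which gives the number of sweeps. □

**THEOREM 4.8.** *Let $p\le2$. Under the assumptions of Section 2, Algorithm 3.4 almost surely returns a $(\delta,\varepsilon,\eta)$-stationary point and its multiplier. It evaluates only strictly feasible points and stores $O(n)$ numbers. The expected number of evaluations is*
$$O\left(\frac{(\Delta+\eta)M^2}{\varepsilon^3}\Big(\frac1\delta+\frac M\eta\Big)\ln^2\frac{2M}\varepsilon\right).$$

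PROOF. For $p=1$, duplicate the constraint and add its two multipliers at the end. So let $p=2$.

*The steps are well defined.* By Lemma 4.7 and the form of Step 4, we always have $\|a-b\|\le4t$. In Step 4 the minimum defining $V$ is not attained at an endpoint. Hence $q\ne0$ and $\pi(w^0)^Tq=0$. Thus (8) holds, and $\Psi(w^0)=V$.

*Number of evaluations.* A stage starts with $a=b$ and $V\le\kappa$. By Lemmas 4.6 and 4.7:

* a split decreases $V$ by at least $\varepsilon t/4$;
* a translation decreases $V$ by at least $3\varepsilon t/8$;
* a collapse increases $V$ by at most $\varepsilon t/8$.

A collapse requires $a\ne b$ and produces $a=b$. At any moment of a stage, there have therefore been at least as many splits as collapses. After $m$ of these operations, $V\le\kappa-m\varepsilon t/16$, so a stage has $O(\kappa/(\varepsilon t))$ operations.

By (3), $F_i(a)\le V+4D$ for all $i$. At the end of a stage this is at most $-\kappa$. The next stage can therefore start, and there are at most $1+\Delta/\kappa$ stages. Conditional on the past, each operation costs $O\big((M/\varepsilon)^2\ln^2(2M/\varepsilon)\big)$ expected evaluations. Since $1/t=O(1/\delta+M/\eta)$, the stated bound follows, and so does almost sure termination.

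*Feasibility and stationarity.* Every evaluated point lies within $4t+2t+\nu\le7t\le\delta$ of the current point $a$. There $F_i\le V+11D\le2\kappa$, so the point is strictly feasible.

At termination, all subgradients in $\hat\xi$ belong to the same multiplier $\lambda$. Thus $\hat\xi/k\in\partial_\delta L(a,\lambda)$, and its norm is at most $\varepsilon$. Moreover, $\lambda=\pi(w(s))$ with $|s|\le\bar s$, and $\|w^0-F(a)\|_\infty\le5D$ in every sweep. Hence $\|w(s)-F(a)\|_\infty\le73D\le\kappa$. Since $\Psi(F(a))\ge V>-2\kappa$, Lemma 4.2 bounds the gap.

*Storage.* Each bisection keeps only the data of its two endpoints. A grid is determined by $d_{s^-}$, $d_{s^+}$, and $\bar d$. Thus a constant number of vectors suffices. □

**COROLLARY 4.9.** *Let $x^0$ be strictly feasible. Run Algorithm 3.2, or Algorithm 3.4 if $p\le2$, from $x^0$ with a sequence of admissible tolerances tending to zero. Almost surely, every accumulation point $(\bar x,\bar\lambda)$ of the outputs satisfies*
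$$\bar x\in S,\qquad0\in\partial L(\bar x,\bar\lambda),\qquad\bar\lambda_ig_i(\bar x)=0\quad(i=1,\dots,p).$$
*If the Cottle constraint qualification holds at $\bar x$, then $\bar x$ is a KKT point.*

PROOF. Feasibility and complementarity follow by continuity. The sum rule shows that $\partial L(y,\lambda)$ lies within distance $M\|\lambda-\bar\lambda\|_1$ of $\partial L(y,\bar\lambda)$. The map $\partial L(\cdot,\bar\lambda)$ is upper semicontinuous with compact convex values [3]. Along the subsequence, the final vectors $\hat\xi/k$ therefore approach the set $\partial L(\bar x,\bar\lambda)$, while their norms tend to zero.

If $\bar\lambda_0=0$, the sum rule gives $0\in\sum_{i\ge1}\bar\lambda_i\partial g_i(\bar x)$, which contradicts the constraint qualification. □

**REMARK 4.1.** A quantitative constraint qualification gives KKT multipliers after a single run. Let $0<c\le M$ and $\varepsilon\le c/4$. Suppose that at the output $a$ we have
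$$\operatorname{dist}\Big(0,\partial_\delta\Big(\sum_i\mu_ig_i\Big)(a)\Big)\ge c$$
for every probability vector $\mu$ with $-\sum_i\mu_ig_i(a)\le2\eta$. Then $\lambda_0\ge c/(4M)$. Indeed, if $\lambda_0\le1/2$, the choice $\mu_i=\lambda_i/(1-\lambda_0)$ and the sum rule give $\varepsilon\ge c/2-\lambda_0M$.

## 5 Comparison of the Bounds

Table 1 lists the rates when $\eta$ is proportional to $M\delta$. Logarithms and the dependence on $M$ and $\Delta$ are omitted.

**Table 1:** Numbers of evaluations.

| Method | Constraints | Set containing a short vector | Rate |
|---|---|---|---|
| [5, 17] | none | $\partial_\delta f$ | $\delta^{-1}\varepsilon^{-3}$ |
| [7] | any $p$ | $\lambda_0\partial_\delta f+\sum_i\lambda_i\partial_\delta g_i$ | $\delta^{-1}\varepsilon^{-3}$ |
| Algorithm 3.2 | any $p$ | $\partial_\delta L(\cdot,\lambda)$ | $\delta^{-1}\varepsilon^{-4}$ |
| Algorithm 3.4 | $p\le2$ | $\partial_\delta L(\cdot,\lambda)$ | $\delta^{-1}\varepsilon^{-3}$ |

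Our problem contains the unconstrained one. With $g_i\equiv-2\eta$, Definition 2.2 forces $\lambda_0\ge1/2$, and hence $\operatorname{dist}(0,\partial_\delta f(x))\le2\varepsilon$.

Kornowski [14, Theorem 3.1] shows that zero-respecting methods need $\Omega(\Delta M^2/(\delta\varepsilon^3))$ evaluations for that task, provided $\varepsilon$ is at most a small absolute multiple of $\min\{M,\ \delta M^2/\Delta,\ \Delta/\delta\}$. These are the methods that query only coordinates appearing in earlier subgradients. For $M\delta\le\eta\le\Delta$, the bound of Theorem 4.8 exceeds this quantity only by a factor $O(\ln^2(2M/\varepsilon))$. For arbitrary $p$, the bound of Theorem 4.3 has the same order as this quantity when $M^2\delta\ln(p+2)/\varepsilon\le\eta\le\Delta$.

## 6 Conclusions

We have shown that Clarke's multiplier rule, including complementarity, can be satisfied approximately at a dimension-free cost, with strictly feasible evaluations and linear storage. Unlike the method of [12], our algorithms use randomization and a known Lipschitz constant, and they have no variable metric. Their constants were chosen for ease of proof, and we have not tested them numerically.

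For at most two constraints and a gap tolerance of order $M\delta$, the cost is that of unconstrained optimization up to a squared logarithm. We have not obtained this rate for three or more constraints. The pair would then have to become a simplex, and repeatedly rebuilding a simplex from one of its edges may increase its diameter without bound. We do not know whether the extra factor $1/\varepsilon$ in Theorem 4.3 is necessary in that case.

## References

[1] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[2] X. Chen and X. Deng. On algorithms for discrete and approximate Brouwer fixed points. *STOC*, 2005.

[3] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[4] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

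[5] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[6] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming* 13 (1977), 14–22.

[7] B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.

[8] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[9] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5 (1989), 379–416.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

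[12] N. Karmitsa, M. M. Mäkelä, and M. M. Ali. Limited memory bundle algorithm for inequality constrained nondifferentiable optimization. Technical report.

[13] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Lecture Notes in Mathematics 1133, Springer, 1985.

[14] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[15] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103 (2005), 127–152.

[16] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[17] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
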